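# Almost Full Revelation in One Auction: The Limits of Price Discovery Across Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a single Kyle auction in Arrow-Debreu securities can reveal when one risk-neutral insider observes one of $K$ equally likely signals and noise trades are Gaussian. Keller and Tseng state that the average posterior weight on the true signal depends only on $K$ and falls as $K$ grows. We show that it can tend to one if the insider may randomize. For each $r\ge2$ and all large $K$, we construct an economy with $2r+3$ states and $K$ distinct payoff distributions, most of them very close together. It has a mixed-strategy equilibrium in which prices identify the signal with error probability at most $K^{-1+1/r+o(1)}$. In every equilibrium of every finite-state economy with distinct payoff distributions, the error probability is at least $1/(32K\sqrt{\log K})$. The best attainable error is therefore $K^{-1+o(1)}$.

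## 1 Introduction

An informed trader profits from what prices fail to reveal. In the one-period Gaussian model of Kyle (1985), he restrains his order so that half of the payoff variance stays private. It is natural to expect that a monopolist who trades once, behind Gaussian noise, always keeps a substantial part of his signal hidden.

Keller and Tseng (2023) make this question precise for derivative markets. Their insider observes one of $K$ payoff distributions and trades a complete set of Arrow-Debreu (AD) securities. They measure price discovery by the average posterior weight $\mathcal I$ on the true distribution. Working with pure strategies, they state that $\mathcal I$ is invariant to the payoff distributions and decreasing in $K$.

We determine how high and how low this index can be when signals are equally likely and the insider may randomize. There are three results.

First, prices can reveal the entire signal with probability close to one. Seven states suffice for $\mathcal I\ge 1-K^{-1/2+o(1)}$, and $2r+3$ states suffice for $\mathcal I\ge 1-K^{-1+1/r+o(1)}$. All signals have different payoff distributions, noise has unit variance in every market, and there are no position limits. An observer recovers the signal by finding the most expensive claim on a fixed list. Thus seven prices, set once, can convey $(1-o(1))\log_2K$ bits. Kyle's Gaussian price conveys half a bit.

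Second, the limiting exponent is optimal. In every equilibrium, pure or mixed, of every finite-state economy whose payoff distributions are not all equal, $1-\mathcal I\ge 1/(16K\sqrt{\log K})$.

Third, a nearby economy with the same states, prior, and noise has an equilibrium with $\mathcal I=O(\sqrt{\log K}/K)$. The index therefore comes within $K^{-1+o(1)}$ of both ends of the unit interval.

The construction combines two large, rare signals with many signals that differ only slightly. Our lower bound shows that some such clustering is necessary for a polynomially small error. The revelation result concerns the identity of the signal, which is what $\mathcal I$ measures. It does not say that most of the payoff variance is revealed.

**Related Literature.** The closest work is Keller and Tseng (2023, Section 7.3) and its continuum version, Keller and Tseng (2026). Section 7 below explains how our results relate to their invariance statement. Caballé and Krishnan (1994) and Garcia del Molino et al. (2020) study linear equilibria with several Gaussian assets. Monteiro and Tourky (2026) prove that Kyle's linear equilibrium is the only pure-strategy equilibrium of the one-asset Gaussian model. We borrow their conditional resampling argument and their accounting identity for insider profit, which we apply to subsets of orders. Kühn and Lorenz (2023) show that mixed strategies are needed for existence in discrete Kyle games.

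Known routes to full revelation use continuous trading (Kyle 1985; Back 1992), competition among informed traders (Holden and Subrahmanyam 1992; Lambert, Ostrovsky, and Panov 2018), or price-taking traders with non-CARA preferences (Malamud 2015). We know of no earlier example in which a single Kyle auction, with one risk-neutral insider and Gaussian noise, produces prices that identify one of many equally likely signals with probability tending to one. The geometry of our example adapts the classical operation of stacking a vertex on each facet of a polytope (Grünbaum 1967).

Section 2 gives the intuition and Section 3 the model. Section 4 records the incentive constraints. Section 5 constructs the economy and its equilibrium. Section 6 states the results on price discovery, Section 7 discusses them, and Section 8 concludes. Proofs are in the Appendix.

## 2 Basic Intuition

This section is informal. Start with two claims and three kinds of news. Under two rare *jump* signals, the claims are worth $(1,0)$ or $(-1,0)$. Under the *ordinary* signal, they are worth $(0,\kappa)$, where $\kappa$ is tiny.

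**A Rent That Requires a Large Position.** The ordinary insider knows that no jump will occur. If the market treats the two jumps symmetrically, he cannot profit from the first claim. The second claim is slightly underpriced, because the market maker never rules out a jump. By buying $1/\kappa$ units, the insider secures a profit that does not vanish with $\kappa$. His equilibrium order must earn at least as much, so it must also be enormous.

**Guards.** Now allow many ordinary signals, each with its own tiny payoff vector. Add a few *guard* signals of intermediate size. A guard would imitate any order that is very favorable to it, and its equilibrium profit is bounded. Each guard therefore confines the large orders, approximately, to a half-space. Together they confine them to a cone.

We choose the payoffs so that, inside this cone, each ordinary signal earns its rent only near one extreme ray. Large orders along different rays are easy to distinguish. The insider gives away which ordinary signal he holds, which is worth almost nothing, in order to trade on the absence of a jump.

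**Counting.** We need one guard for each facet of the cone and can fit one ordinary signal on each extreme ray. The cone over a product of $r$ polygons with $m$ sides has $rm$ facets and $m^r$ extreme rays. For $r\ge2$, almost all signals can therefore be ordinary.

## 3 General Model

There are finitely many states $x_i$ and $K\ge2$ equally likely signals. Signal $k$ assigns probability $\eta(x_i\mid s_k)$ to state $x_i$. Noise orders for the AD securities are independent $\mathcal N(0,\sigma_i^2)$, with $\sigma_i>0$. Measuring orders in units of $\sigma_i$ makes the noise standard normal and gives signal $k$ the value vector $v_k=(\sigma_i\eta(x_i\mid s_k))_i$.

More generally, call any list $v_1,\dots,v_K\in\mathbb R^n$ a *market*. The signal $S$ is uniform on $\{1,\dots,K\}$. Given $S=k$, the insider draws his order $W$ from a probability measure $\mu_k$. The market maker observes $\omega=W+\varepsilon$, where $\varepsilon$ is independent and standard normal, with density $\varphi$. His posterior and prices are

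$$q_k(\omega)=\frac{f_k(\omega)}{\sum_l f_l(\omega)},\qquad f_k(\omega)=\int\varphi(\omega-w)\,\mu_k(dw),\qquad P(\omega)=\sum_k q_k(\omega)v_k .$$

For a bounded function $\psi$, write $\bar\psi(w)=\mathbb E\,\psi(w+\varepsilon)$. The expected profit of order $w$ under signal $k$ is

$$J_k(w)=w\cdot\big(v_k-\bar P(w)\big)=\sum_l\bar q_l(w)\,w\cdot(v_k-v_l).$$

**Definition 1.** For $R\in(0,\infty]$, a profile $(\mu_k)$ is an *$R$-equilibrium* if each $\mu_k$ is concentrated on the maximizers of $J_k$ over $\{|w|\le R\}$. These maximizers are the *optimal orders* of $k$, and $U_k\ge0$ denotes the maximum. An *equilibrium* is an $\infty$-equilibrium.

When each $\mu_k$ is a point mass, this is Keller and Tseng's notion of equilibrium. Finite position limits $R$ serve only as a tool in the existence proofs.

**Information Efficiency.** The Keller-Tseng index, averaged over signals, is

$$\mathcal I=\mathbb E\,q_S(\omega)=\mathbb E\sum_kq_k(\omega)^2\ \ge\ 1/K.$$

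Any rule that guesses $S$ from order flow or prices succeeds with probability at most $\mathbb E\max_kq_k\le\sqrt{\mathcal I}$. Hence

$$1-\mathcal I\le 2\,\mathbb P(\text{the guess is wrong}).\tag{1}$$

**From Markets to AD Economies.** Every market in $\mathbb R^n$ with $|v_k|\le1$ can be realized with any number $n'>n$ of states. Let $\iota$ be a linear isometry from $\mathbb R^n$ into $\mathbf 1^\perp\subset\mathbb R^{n'}$, and set

$$\eta(\cdot\mid s_k)=\tfrac1{n'}\big(\mathbf 1+\tfrac12\iota v_k\big),\qquad\sigma_i=1.\tag{2}$$

If the insider submits $\iota W$, the order flow orthogonal to the range of $\iota$ is pure noise and does not affect the posterior. An arbitrary AD order $w$ then earns $J_k(\iota^Tw)/(2n')$. So an equilibrium of the market gives an equilibrium of the AD economy with the same $\mathcal I$. The claim $\iota y$ has price $y\cdot P/(2n')$.

## 4 Cross-Signal Incentives

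Following Monteiro and Tourky (2026), draw $(S',W')$ from the conditional law of $(S,W)$ given $\omega$, conditionally independently of $(S,W)$. Put $\varepsilon'=\omega-W'$, $v=v_S$, and $v'=v_{S'}$. The triples $(S,W,\varepsilon)$ and $(S',W',\varepsilon')$ are exchangeable, and

$$W-W'=\varepsilon'-\varepsilon,\qquad \mathbb P(S'=l\mid S,W)=\bar q_l(W),\qquad \mathcal I=\mathbb P(S'=S).$$

For an event $A$ determined by $(S,W)$, let $A'$ be the same event for $(S',W')$. Throughout,

$$G(a)=\sqrt{2\log(1/a)},\qquad \tau=G(1/K)=\sqrt{2\log K}.$$

**Lemma 4.1.** *In every $R$-equilibrium:*

*(i) If $w$ is optimal for $k$, then $w\cdot v_l\le w\cdot v_k+U_l-U_k$ for every $l$.*

*(ii) Almost surely,*
$$U_S-U_{S'}\le W\cdot(v-v')\le U_S-U_{S'}+(\varepsilon'-\varepsilon)\cdot(v-v').$$

*(iii) For every event $A$ determined by $(S,W)$,*
$$\mathbb E[1_AU_S]=\mathbb E[1_A\,W\cdot(v-v')],\qquad \mathbb E[1_{A\cap A'}W\cdot(v-v')]=\mathbb E[1_{A\cap A'}\,\varepsilon\cdot(v'-v)].$$

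*(iv) $\sum_kU_k\le\tau\sum_k|v_k|$.*

Part (i) is the usual no-imitation constraint, as in Rochet (1987). Part (iii) says that gains from confusion within a group cancel, except for a term of the size of the payoff differences. This holds however large the orders are.

## 5 Equilibrium

### 5.1 The Economy

Fix an integer $r\ge2$ and let $n=2r+2$. Decompose $\mathbb R^n$ orthogonally into two lines, spanned by unit vectors $u$ and $g$, and $r$ planes. Put $m=\lceil K^{1/r}\rceil$ and $F=rm$. Take $m$ equally spaced unit vectors in each plane, list them all as $\nu_1,\dots,\nu_F$, and define

$$b_f=\nu_f-g,\qquad \mathcal C=\{y\in u^\perp:\ b_f\cdot y\le0\text{ for all }f\}.$$

The section $\mathcal C\cap\{g\cdot y=1\}$ is a product of $r$ regular $m$-gons. Choose $N=K-F-4$ of its $m^r$ vertices, $y_1,\dots,y_N$. Let $\mathcal F_k=\{f:b_f\cdot y_k=0\}$. This set has $2r$ elements and determines $y_k$. Set

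$$H=\exp(\tau^{5/4}),\qquad \zeta=\frac{H^3}{K},\qquad \theta=\frac1{HK},\qquad \delta=\frac1{K^2},\qquad h_k=(1-\delta)g+M\sum_{f\in\mathcal F_k}b_f .$$

Note that $H=K^{o(1)}$, while $H$ eventually exceeds $\exp(c\,\tau\sqrt{\log\tau})$ for every constant $c$. The market $\mathcal M$ has the following $K$ signals.

| Signals | Number | Value vectors |
|---|---|---|
| Jumps, labeled $+$ and $-$ | $2$ | $\pm u$ |
| Guards | $F$ | $\zeta b_f$ |
| Caps | $2$ | $\kappa g\pm\zeta u$ |
| Ordinary | $N$ | $\kappa h_k$ |

The caps bound the size of ordinary orders, which is needed in the existence proof.

**Choice of Parameters.** All statements about $\mathcal M$ assume that $K$ is large given $r$, that $M$ is large given $r$ and $K$, and that $\kappa>0$ is small given $r$, $K$, and $M$. The value vectors are then distinct and have norm at most one. We write $o_\kappa(1)$ for a quantity that tends to zero with $\kappa$ when $r,K,M$ are fixed, uniformly over the position limits and equilibria considered. The positive constants $c_1,c_2$ depend only on $r,K,M$.

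**Symmetry.** The reflection $T$ in the hyperplane $u^\perp$ swaps the jumps, swaps the caps, and fixes the other signals. A profile is *symmetric* if $\mu_l$ is the image of $\mu_k$ under $T$ whenever $v_l=Tv_k$.

### 5.2 Informed Demand and Existence

An optimal order $w$ of an ordinary signal $k$ is *committed* if $w\cdot v_k\ge\theta/2$. The *rivals* of $k$ are the other ordinary signals and the guards outside $\mathcal F_k$. Let $A_0$ be the event that $S$ is ordinary and $W$ is committed. Let $U_{\min}$ be the lowest profit of an ordinary signal.

**Proposition 5.1.** *For $\kappa^{-2}\le R\le\infty$, every symmetric $R$-equilibrium of $\mathcal M$ has the following properties.*

*(i) Profits satisfy*
$$\sum_lU_l\le3\tau,\qquad U_+=U_-\le\tau+1,\qquad e^{-U_+^2/2}\le\frac{3\tau H}{K},\qquad\theta\le U_{\min}\le\frac{3\tau}K.$$

*(ii) Optimal orders of ordinary signals have norm at most $c_1/\kappa$.*

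*(iii) Let $w$ be a committed order of $k$. Then $\kappa g\cdot w\ge w\cdot v_k-o_\kappa(1)$. For each rival $l$ of $k$, we have $w\cdot v_l<0$, and every optimal order of $l$ is at distance at least $c_2/\kappa$ from $w$.*

*(iv) $\mathbb P(A_0)\ge1-7\tau H^4F/K$.*

**Theorem 5.2.** *The market $\mathcal M$ has a symmetric mixed-strategy equilibrium without position limits.*

The issue in Theorem 5.2 is that orders could escape to infinity as a position limit is relaxed. Ordinary orders cannot, by part (ii). We show that the other signals earn more in equilibrium than they could earn together after leaving the ordinary signals behind.

## 6 Price Discovery

### 6.1 Almost Full Revelation

**Theorem 6.1.** *In every symmetric equilibrium of $\mathcal M$, with probability at least $1-8\tau H^4F/K$, the signal $S$ is ordinary and is the unique maximizer of $k\mapsto y_k\cdot P(\omega)$.*

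*Consequently, for each $r\ge2$ and all large $K$, there is an AD economy with $2r+3$ states, unit noise, and $K$ equally likely distinct payoff distributions that has a mixed-strategy equilibrium with*
$$\mathcal I\ \ge\ 1-K^{-1+1/r+o(1)} .$$

The second statement follows from the first, Theorem 5.2, and (1)–(2).

### 6.2 A Universal Lower Bound on the Error

Let $D=\max_{k,l}|v_k-v_l|$ and $\Sigma=\mathbb E|v-\mathbb Ev|^2$.

**Theorem 6.2.** *In every equilibrium, pure or mixed, of every market with $K\ge2$ equally likely signals and $D>0$,*
$$1-\mathcal I\ \ge\ \frac{\Sigma}{8D^2\sqrt{\log K}}\ \ge\ \frac1{16K\sqrt{\log K}} .$$

By (1), every rule for guessing the signal errs with probability at least $1/(32K\sqrt{\log K})$. The first inequality also explains the shape of our example. If $1-\mathcal I$ is polynomially small in $K$, so is $\Sigma/D^2$. Almost all signals must then be clustered, with a few far away.

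### 6.3 The Extremes of Information Efficiency

**Proposition 6.3.** *Let $K\ge3$. Consider a market in $\mathbb R$ whose values are $1$, $-1$, and $K-2$ distinct points of $[-1/K,1/K]$. It has a mixed-strategy equilibrium, and each of its equilibria has $\mathcal I\le(3+4\tau)/K$.*

Since $r$ is arbitrary in Theorem 6.1, the three results combine as follows.

**Corollary 6.4.** *Over all finite-state AD economies with $K$ equally likely distinct payoff distributions, and all their mixed-strategy equilibria,*
$$\inf\mathcal I=K^{-1+o(1)},\qquad \sup\mathcal I=1-K^{-1+o(1)}\qquad(K\to\infty).$$

## 7 Implications

**Invariance.** Keller and Tseng derive invariance by reducing every economy to a single canonical game. In their Appendix A.5, the insider's objective is $(e_k-\bar\pi_1)^T\mathbf L^2d$, where $\mathbf L$ is their information intensity matrix. The substitution $\hat d=\mathbf Ld$ removes $\mathbf L$ from the posterior, but it turns the objective into $(e_k-\bar\pi_1)^T\mathbf L\hat d$. The canonical game omits this remaining factor of $\mathbf L$, which records how much each kind of confusion is worth to the insider. Our construction makes those amounts very unequal.

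Corollary 6.4 shows that invariance fails for mixed-strategy equilibria. Our examples have singular $\mathbf L$, which their model allows. We do not determine the extremes of $\mathcal I$ over pure-strategy equilibria or over economies with nonsingular $\mathbf L$.

**Measurement.** Place the market of Proposition 6.3 on the line $\mathbb Ru$. It has the same jumps as $\mathcal M$, and its other value vectors are within $3\zeta=K^{-1+o(1)}$ of those of $\mathcal M$. Yet the index tends to zero in one equilibrium and to one in the other. A large difference in $\mathcal I$ therefore need not reflect trading frictions or a large difference in fundamentals.

## 8 Conclusion

A monopolist insider who trades once and may randomize can reveal his entire signal with probability close to one. He does so when a rent from a rare event requires a large position whose direction identifies him. With $K$ equally likely distinct signals and no restriction on the finite number of states, the smallest attainable error is $K^{-1+o(1)}$. The optimal rate for a fixed number of states remains open, as does the least number of states for which the error can vanish.

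## A Appendix

### A.1 Preliminaries

The function $aG(a)$, extended by zero at $a=0$, has derivative $G-1/G$. It is therefore concave on $[0,1]$ and increasing on $[0,1/2]$. The following Gaussian estimates are standard.

**Lemma A.1.** *(i) Let $\varepsilon$ be standard normal, and let $\psi\in[0,1]$ be a random variable on the same space with mean $a$. Then $\mathbb E[\psi\,h\cdot\varepsilon]\le|h|\,aG(a)$ for every vector $h$.*

*(ii) For measurable $\psi:\mathbb R^n\to(0,1)$, the function $G\circ\bar\psi$ is $1$-Lipschitz.*

*Proof.* For (i), take $|h|=1$ and $a>0$. Jensen's inequality under the measure $\psi\,d\mathbb P/a$ gives $\exp(\lambda\,\mathbb E[\psi\,h\cdot\varepsilon]/a)\le e^{\lambda^2/2}/a$. Optimize over $\lambda>0$. For (ii), $\nabla\bar\psi(w)=\mathbb E[\varepsilon\,\psi(w+\varepsilon)]$, so (i) gives $|\nabla\bar\psi|\le\bar\psi\,G(\bar\psi)$. Finally, $G'(a)=-1/(aG(a))$. ∎

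**Lemma A.2.** *Every market has an $R$-equilibrium for finite $R$, and $\mathcal M$ has a symmetric one. If $R_j\to\infty$, any weak limit of $R_j$-equilibria is an equilibrium. It is symmetric if they are.*

*Proof.* Suppose a sequence of profiles converges weakly. Then the densities $f_k$ converge pointwise to positive limits, so $q_k$ and $\bar q_k$ converge pointwise. The functions $\bar q_k$ are $1$-Lipschitz, so the $J_k$ converge locally uniformly.

For finite $R$, the profiles on the ball form a compact convex set in the weak topology. The best-response correspondence has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point (Fan 1952; Glicksberg 1952). The argument also applies within the symmetric profiles, because a best response to a symmetric profile can be averaged with its mirror image.

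For the limit statement, each point $w$ in the support of the limiting $\mu_k$ is a limit of support points $w_j$ of the approximating measures. For fixed $\tilde w$ and large $j$, we have $J_k^j(w_j)\ge J_k^j(\tilde w)$. Hence $J_k(w)\ge J_k(\tilde w)$. Symmetry is preserved by weak limits. ∎

### A.2 Proof of Lemma 4.1

Part (i) follows from $J_l(w)-J_k(w)=w\cdot(v_l-v_k)$. Applying it to $W$ gives the first inequality in (ii). Applying it to $W'$ and using $W-W'=\varepsilon'-\varepsilon$ gives the second. In particular, $W\cdot(v-v')$ is square integrable.

The first identity in (iii) follows by conditioning on $(S,W)$. By exchangeability, both sides of the second equal
$$\tfrac12\,\mathbb E[1_{A\cap A'}(\varepsilon'-\varepsilon)\cdot(v-v')].$$

Taking $A$ to be the whole space gives
$$\frac1K\sum_kU_k=\mathbb E[\varepsilon\cdot(v'-v)]=\sum_l\mathbb E[1_{\{S'=l\}}\,\varepsilon\cdot v_l].\tag{A.1}$$
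Lemma A.1(i), with $a=1/K$, gives (iv). ∎

### A.3 Proof of Proposition 5.1

All deviations used here and in A.4 have norm $O(1/\kappa)$ for fixed $r,K,M$. They are therefore feasible when $R\ge\kappa^{-2}$.

**Part (i).** Since $F\zeta=K^{-1+1/r+o(1)}$,
$$\sum_l|v_l|\le2+\sqrt2F\zeta+2\zeta+o_\kappa(1)\le2+1/\tau .$$
Lemma 4.1(iv) gives $\sum_lU_l\le2\tau+1\le3\tau$. Hence $U_{\min}\le(2\tau+1)/N\le3\tau/K$. By symmetry, $U_+=U_-\le\tau+1$.

Fix an ordinary signal $k$ and let $w=y_k/\kappa$. Then $w\cdot v_l$ equals $1-\delta$ for $l=k$, equals $0$ for the jumps, and equals $1$ for the caps. It is at most $1-\delta$ for all other signals. Therefore
$$U_k\ge J_k(w)\ge(1-\delta)\bar q_+(w)-\delta.\tag{A.2}$$

Next let $\tilde w=w+(U_++3)u$. We have $\tilde w\cdot v_+=U_++3$, and $\tilde w\cdot v_l\le2$ for $l\ne+$. Thus
$$U_+\ge J_+(\tilde w)\ge(U_++1)\big(1-\bar q_+(\tilde w)\big),$$
so $\bar q_+(\tilde w)\ge1/(\tau+2)$. By Lemma A.1(ii),
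$$G(\bar q_+(w))\le U_++3+\sqrt{2\log(\tau+2)}.$$

Let $\Xi=\max\{e^{-U_+^2/2},1/K\}$. Since $U_+\le\tau+1$, the last display gives
$$\bar q_+(w)\ge\Xi\,e^{-O(\tau\sqrt{\log\tau})}\ge4\Xi/H.$$
Also $\delta\le\Xi/H$. So (A.2) yields $U_k\ge\Xi/H$ for every ordinary $k$. This proves both $U_{\min}\ge\theta$ and $e^{-U_+^2/2}\le HU_{\min}\le3\tau H/K$.

**Part (ii).** Apply Lemma 4.1(i) with the two jumps as imitators and average. For every signal $l$ and every optimal order $w'$ of $l$, this gives
$$w'\cdot v_l\ge-3\tau.\tag{A.3}$$

Let $w$ be optimal for an ordinary signal $k$. Write $w=zu+y/\kappa$ with $y\in u^\perp$, and put $a=w\cdot v_k+3\tau\ge0$. Lemma 4.1(i), applied to the jumps, caps, and guards, gives
$$|z|\le a,\qquad g\cdot y\le a,\qquad b_f\cdot y\le\kappa a/\zeta\quad\text{for all }f.$$
Consequently,
$$a-3\tau=h_k\cdot y\le(1-\delta+2rM\kappa/\zeta)\,a\le(1-\delta/2)\,a.$$
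Thus $a\le6\tau/\delta$, and
$$|z|\le6\tau/\delta,\qquad g\cdot y\le6\tau/\delta,\qquad b_f\cdot y\le o_\kappa(1)\quad\text{for all }f.\tag{A.4}$$
Averaging the last inequality over $f$ bounds $g\cdot y$ from below. The inequalities $\nu_f\cdot y\le g\cdot y+o_\kappa(1)$ bound the component of $y$ in each plane. So $z$ and $y$ are bounded independently of $\kappa$ and $R$, which proves (ii).

**Part (iii).** Define the compact set
$$Y_k=\{y\in\mathcal C:\ h_k\cdot y\ge\theta/2,\ g\cdot y\le6\tau/\delta\}.$$
It contains $y_k$. On $Y_k$,
$$g\cdot y\ge h_k\cdot y\ge\theta/2,\qquad 0\le-\sum_{f\in\mathcal F_k}b_f\cdot y\le\frac{g\cdot y}{M}.\tag{A.5}$$
The vertex $y_k$ is the only point of the section of $\mathcal C$ where this sum vanishes. Hence $y/(g\cdot y)\to y_k$, uniformly on $Y_k$, as $M\to\infty$.

It follows that there is $\beta>0$, independent of $M$, such that for all large $M$ and all $y\in Y_k$,
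$$b_f\cdot y\le-2\beta\quad(f\notin\mathcal F_k),\qquad h_l\cdot y\le6\tau/\delta-2M\beta\le-5\tau\quad(l\ne k).\tag{A.6}$$
The second bound holds because $\mathcal F_l$ contains a facet outside $\mathcal F_k$. This is the only requirement on $M$.

Let $w=zu+y/\kappa$ be a committed order of $k$. By (A.4) and compactness, $y$ is within $o_\kappa(1)$ of $Y_k$. The first claim of (iii) now follows from (A.5). By (A.6), $w\cdot v_l\le-4\tau$ for ordinary rivals, and $w\cdot v_l\le-\zeta\beta/\kappa$ for rival guards.

Let $w'$ be optimal for a rival. Comparing these bounds with (A.3) gives, in the two cases,
$$(w'-w)\cdot h_l\ge\tau/\kappa,\qquad (w'-w)\cdot b_f\ge\beta/\kappa-3\tau/\zeta .$$
Either inequality implies $|w'-w|\ge c_2/\kappa$.

**Part (iv).** We first show that
$$(u\cdot w)\big(\bar q_+(w)-\bar q_-(w)\big)\ge0\qquad\text{for all }w.\tag{A.7}$$
Since $U_+=U_-$, Lemma 4.1(i) shows that $\mu_+$ is concentrated on $\{u\cdot w\ge0\}$. The measure $\mu_-$ is its mirror image, so $f_+(\omega)\ge f_-(\omega)$ when $u\cdot\omega\ge0$. Thus $\Delta=q_+-q_-$ is nonnegative on that half-space, and $\Delta\circ T=-\Delta$. Therefore
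$$\bar\Delta(w)=\int_{u\cdot\omega>0}\Delta(\omega)\,[\varphi(\omega-w)-\varphi(T\omega-w)]\,d\omega .$$
The bracket has the sign of $u\cdot w$, which proves (A.7).

Let $B$ be the event that $S$ is ordinary and $W\cdot v<\theta/2$. Split the right side of
$$\mathbb E[1_BU_S]=\mathbb E[1_B\,W\cdot(v-v')]$$
into four cases according to $(S',W')$.

1. *$S'$ is a jump.* Given $(S,W)$, the contribution is $(W\cdot v)(\bar q_++\bar q_-)-(u\cdot W)(\bar q_+-\bar q_-)$, with $\bar q_\pm$ evaluated at $W$. By (A.7), the total is at most $\theta\,\mathbb P(B)/2$.

2. *$B'$ occurs.* Both signals are ordinary, so $|v-v'|=o_\kappa(1)$. By the second identity in Lemma 4.1(iii), the contribution is $o_\kappa(1)$.

3. *$A_0'$ occurs.* Part (iii) gives $W'\cdot(v-v')\le0$. Hence $W\cdot(v-v')\le|\varepsilon'-\varepsilon|\,|v-v'|$, and the contribution is at most $o_\kappa(1)$.

4. *$S'$ is a guard or a cap.* Call this event $\Gamma$. It has probability $(F+2)/K$. By Lemma 4.1(ii), the contribution is at most
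$$\mathbb E[1_{B\cap\Gamma}U_S]+\mathbb E[1_{B\cap\Gamma}(\varepsilon-\varepsilon')\cdot v']+o_\kappa(1).$$
Apply Lemma A.1(i) to $\varepsilon$ and to $-\varepsilon'$ on each event $B\cap\{S'=l\}$, whose probability is at most $1/K$. Since $|v_l|\le\sqrt2\zeta$, the middle term is at most $3\zeta\tau(F+2)/K$.

Move $\mathbb E[1_{B\cap\Gamma}U_S]$ to the left and use $U_S\ge\theta$ on $B$. We obtain
$$\theta\Big(\mathbb P(B)-\frac{F+2}K\Big)\le\frac\theta2\,\mathbb P(B)+\frac{3\zeta\tau(F+2)}K+o_\kappa(1).$$
As $\zeta/\theta=H^4$, this gives $\mathbb P(B)\le(2+6\tau H^4)(F+2)/K+o_\kappa(1)$. Adding the probability $(F+4)/K$ that $S$ is not ordinary proves (iv). ∎

### A.4 Proof of Theorem 5.2

Let $t=2\sqrt n+4$, which does not depend on $K$. We first show that every symmetric $R$-equilibrium with $R\ge\kappa^{-2}$ satisfies
$$U_l\ge(t-2)\zeta\qquad\text{for every guard and cap }l.\tag{A.8}$$

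**Guards.** Let $\psi$ be the total posterior weight on the guards. We have $g\cdot v_l=-\zeta$ for guards and $g\cdot v_l=o_\kappa(1)$ otherwise. Any ordinary signal can submit the order $g$, so $U_{\min}\ge\zeta\bar\psi(g)-o_\kappa(1)$. By Proposition 5.1(i), $\bar\psi(g)\le4\tau/H^3$, which tends to zero as $K\to\infty$.

Lemma A.1(ii) then gives $\bar\psi(w)\le1/t$ at $w=g+t\nu_f$, for large $K$. At this order, $w\cdot v_l$ equals $(t-1)\zeta$ for guard $f$, is no larger for other guards, and is $o_\kappa(1)$ otherwise. So guard $f$ earns at least
$$(t-1)(1-1/t)\zeta-o_\kappa(1)\ge(t-2)\zeta.$$

**Caps.** By symmetry, it suffices to consider the cap $c$ with $v_c=\kappa g+\zeta u$. Symmetry and Proposition 5.1(iv) show that $A_+=A_0\cap\{u\cdot W\ge0\}$ has probability at least $1/3$. On $A_+$, Proposition 5.1(iii) and Lemma 4.1(i) give
$$(W+tu)\cdot v_c\ge W\cdot v+t\zeta-o_\kappa(1),\qquad (W+tu)\cdot v_l\le W\cdot v+U_l+t|v_l|\quad\text{for all }l.$$
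Hence, on $A_+$,
$$U_c\ge J_c(W+tu)\ge t\zeta-o_\kappa(1)-\sum_l(U_l+t|v_l|)\,\bar q_l(W+tu).$$

The function $w\mapsto\mathbb E\,\bar q_l(W+w)$ is the Gaussian smoothing of a $(0,1)$-valued function, and it equals $1/K$ at zero. By Lemma A.1(ii), its value at $tu$ is at most $e^{-(\tau-t)^2/2}\le e^{\tau t}/K$. Averaging over $A_+$ gives
$$U_c\ge t\zeta-o_\kappa(1)-9(\tau+t)e^{\tau t}/K\ge(t-2)\zeta.$$
This proves (A.8).

**No Escape to Infinity.** Take symmetric $R_j$-equilibria with $R_j\to\infty$. By Lemma A.2 and Prokhorov's theorem, it suffices to show that the laws of $W$ are tight.

Suppose they are not. Along a subsequence, the laws of $|W|$ converge weakly on $[0,\infty]$ to a law with mass $p>0$ at infinity. Choose $L_j\to\infty$ so slowly that both $\mathbb P(|W|>L_j)$ and $\mathbb P(|W|>2L_j)$ tend to $p$. Let $A=\{|W|>L_j\}$. Then
$$\mathbb P(A'\setminus A)=\mathbb P(A\setminus A')\le\mathbb P(L_j<|W|\le2L_j)+\mathbb P(|\varepsilon-\varepsilon'|>L_j)\to0.$$

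By Lemma 4.1(ii), $W\cdot(v-v')$ is bounded in $L^2$ uniformly in $j$. Also $\mathbb E[1_A\,\varepsilon\cdot v]=0$. Lemma 4.1(iii) therefore yields
$$\mathbb E[1_AU_S]=\mathbb E[1_{A\cap A'}\,\varepsilon\cdot v']+o(1)\qquad(j\to\infty).\tag{A.9}$$

Pass to a further subsequence along which each $U_l$ converges and $\mathbb P(S=l\mid A)\to\pi_l$. Continue to write $U_l$ for the limits. Exchangeability gives $\mathbb P(A'\cap\{S'=l\}\mid A)\to\pi_l$. By Proposition 5.1(ii), $\pi_l=0$ for ordinary signals.

Given $A$, the noise $\varepsilon$ is still standard normal. In (A.9), apply Lemma A.1(i) to the two jumps, and use $|v_l|\le2\zeta$ and $\mathbb E|\varepsilon|\le\sqrt n$ for the other signals. This gives
$$\sum_l\pi_lU_l\le\pi_+G(\pi_+)+\pi_-G(\pi_-)+2\sqrt n\,\zeta.\tag{A.10}$$

For $b\ge0$ and $\pi\in[0,1]$, we have $\pi G(\pi)\le b\pi+e^{-b^2/2}$. Indeed, if $G(\pi)=b+x$ with $x>0$, then $\pi(G(\pi)-b)=xe^{-(b+x)^2/2}\le e^{-b^2/2}$. Take $b=U_+-1$. By Proposition 5.1(i), $b\ge0$ and
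$$e^{-b^2/2}\le e^{\tau+1}\cdot3\tau H/K\le\zeta/2.$$
So (A.10) implies
$$\pi_++\pi_-+\sum_{l\text{ guard or cap}}\pi_lU_l\le(2\sqrt n+1)\zeta.$$
By (A.8), the left side is at least $\min\{1,(t-2)\zeta\}=(2\sqrt n+2)\zeta$. This contradiction proves the theorem. ∎

### A.5 Proof of Theorem 6.1

On $A_0$, let $Q$ be the posterior weight on the rivals of $S$. By Proposition 5.1(iii),
$$\mathbb E[1_{A_0}Q]=\mathbb P(A_0,\ S'\text{ is a rival of }S)\le\mathbb P(|\varepsilon-\varepsilon'|\ge c_2/\kappa)\le2\,\mathbb P\big(|\varepsilon|\ge c_2/(2\kappa)\big).$$
The Gaussian tail bound and Markov's inequality give $\mathbb P(A_0,\ Q>\kappa^2)=o_\kappa(1)$. Moreover,
$$\mathbb P(q_S\le\sqrt\kappa)=\mathbb E\sum_kq_k1_{\{q_k\le\sqrt\kappa\}}\le K\sqrt\kappa.$$
By Proposition 5.1(iv), the event $A_0\cap\{Q\le\kappa^2,\ q_S>\sqrt\kappa\}$ has probability at least $1-8\tau H^4F/K$.

On this event, let $k=S$ and let $l\ne k$ be ordinary. The number $(y_k-y_l)\cdot v_i$ is:

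- zero when $i$ is a jump or a cap;
- nonnegative when $i$ is a guard in $\mathcal F_k$;
- at least $\kappa$ when $i=k$, because $h_k\cdot y_k=1-\delta$ and $h_k\cdot y_l\le-5\tau$ by (A.6);
- at least $-|y_k-y_l|$ when $i$ is a rival of $k$.

Therefore $(y_k-y_l)\cdot P(\omega)\ge\kappa^{3/2}-\kappa^2|y_k-y_l|>0$ for small $\kappa$. ∎

### A.6 Proof of Theorem 6.2

Let $d_k=|v_k-\bar P(0)|$, and choose a unit vector $h$ with $h\cdot(v_k-\bar P(0))=d_k$. The function $h\cdot P$ takes values in an interval of length $D$. Let $c$ be its midpoint. Then
$$\frac{d}{dx}\,h\cdot\bar P(xh)=\mathbb E\big[(h\cdot\varepsilon)\big(h\cdot P(xh+\varepsilon)-c\big)\big]\le D/2.$$
Hence $U_k\ge\max_{x\ge0}x(d_k-Dx/2)=d_k^2/(2D)$. Averaging over $k$ gives $\mathbb EU_S\ge\Sigma/(2D)$.

Put $\rho=1-\mathcal I$. Let $a_{kl}=\mathbb P(S=k,S'=l)$ for $k\ne l$ and $a_{kk}=0$, so that $\sum_{k,l}a_{kl}=\rho$. By (A.1), Lemma A.1(i), and concavity,
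$$\mathbb EU_S=\sum_{k\ne l}\mathbb E\big[1_{\{S=k,S'=l\}}\,\varepsilon\cdot(v_l-v_k)\big]\le D\sum_{k,l}a_{kl}G(a_{kl})\le D\rho\,G(\rho/K^2).$$

Two signals at distance $D$ contribute at least $D^2/(2K)$ to $\Sigma$. Thus
$$\rho\,G(\rho/K^2)\ge\frac{\Sigma}{2D^2}\ge\frac1{4K}.$$
If $\rho\le K^{-6}$, the left side would be at most $4K^{-6}\sqrt{\log K}$, which is less than $1/(4K)$ for $K\ge2$. So $\rho>K^{-6}$ and $G(\rho/K^2)\le4\sqrt{\log K}$. The theorem follows. ∎

### A.7 Proof of Proposition 6.3

Label the values $\pm1$ by $\pm$ and call the other signals small. In every $R$-equilibrium, Lemma 4.1(iv) gives $\sum_lU_l\le3\tau$. By Lemma 4.1(i), an optimal order of a small signal satisfies $|w|\le|w|/K+3\tau$, so $|w|\le5\tau$. Therefore
$$\mathcal I\le\mathbb E\max_kq_k=\frac1K\int\max_kf_k\le\frac1K\Big(2+\int\max_{|w|\le5\tau}\varphi(\omega-w)\,d\omega\Big)\le\frac{3+4\tau}K .$$

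For existence, it suffices by Lemma A.2 to show that the $R$-equilibria with $R\ge1$ are tight. Lemma 4.1(i) shows that optimal orders of $+$ are at least $-5\tau$ and those of $-$ are at most $5\tau$. For a small signal $k$,
$$q_k(\omega)\ge\frac{\varphi(|\omega|+5\tau)}{K\varphi(0)}.$$
So $U_+\ge J_+(1)\ge\bar q_k(1)/2$ is bounded away from zero, uniformly in $R$.

On $A=\{S=+,\ W>L\}$, the event $v'\ne v$ forces $|\varepsilon-\varepsilon'|>L-5\tau$. By Lemma 4.1(ii)–(iii),
$$U_+\,\mathbb P(A)\le\mathbb E\big[(3\tau+2|\varepsilon-\varepsilon'|)\,1_{\{|\varepsilon-\varepsilon'|>L-5\tau\}}\big].$$
The right side tends to zero as $L\to\infty$, uniformly in $R$. The same argument applies to the signal $-$. ∎
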